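# Efficiency of combined samples under a density ratio model with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a density ratio model, a case distribution and a control distribution are estimated more accurately from the combined data than from the separate samples. We determine, up to a factor $\log\log n$, how many covariates this gain can withstand. The setting is two samples of comparable size, $n$ observations in all, and a linear exponential tilt in $p$ covariates. The log density ratio is bounded, and the covariate vector has length $O(\sqrt p)$ and a well conditioned second moment matrix. If $p\log n\log\log n=o(n)$, new randomized weights on the combined data attain the fixed-dimension efficiency bound for the mean of every bounded function, without sparsity. If $p\ge Cn/\log n$, there is a categorical example in which that bound promises the accuracy of all $n$ observations, yet the single-sample proportion is asymptotically minimax. For discrete covariates whose cells have probability at least of order $1/p$, the critical order is exactly $n/\log n$. The usual empirical likelihood estimator can lose the root-$n$ rate as soon as $p\gg\sqrt n$.

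## 1. Introduction

This paper concerns the number of covariates for which it pays to combine a case sample with a control sample. For linear exponential tilts, under the boundedness conditions (C) below, the answer is $n/\log n$, up to a factor $\log\log n$.

Section 2 sets out the model and the efficiency bound. In Section 3 we construct estimators that attain the bound in nearly linear dimension. Section 4 treats an example in which the usual estimator fails beyond dimension $\sqrt n$, and every estimator loses the entire gain beyond a constant multiple of $n/\log n$. The proofs are in the Appendix.

### 1.1. Motivation

Voulgaraki, Kedem and Graubard (2012) studied the $p$-dimensional density ratio model in order to bring more risk factors into an analysis of testicular cancer. Their joint probabilities, kernel estimates and regressions all come from one set of weights on the combined data. For fixed $p$ they showed that the combined kernel estimator is more efficient than the single-sample one. They closed by reporting, from experience, that the method works well when the covariates are few.

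The tilt has only $p+1$ parameters, so one might expect the gain to last as long as $p=o(n)$. We show that it need not, even for the probability of an event involving a single covariate.

### 1.2. Background and preliminaries

The model is the retrospective form of logistic regression [Prentice and Pyke (1979)]. With a fixed number of tilt parameters, its efficiency has been studied for distribution functions [Qin and Zhang (1997), Gilbert (2000)], densities [Fokianos (2004)], very unequal samples [Zhang and Chen (2023)] and transport functionals [Ma, Zhuang and Liu (2026)].

In growing dimension, maximum likelihood meets a bias barrier at $p\asymp\sqrt n$ [Portnoy (1988)]. Under tail and smoothness conditions the jackknife moves it to about $n^{2/3}$ [Lin et al. (2024)]. Gaussian covariates permit a theory of logistic regression with $p$ proportional to $n$ [Sur and Candès (2019)], but here the reference distribution is unspecified. The closest general results we know are those of Chang and Kuchibhotla (2026). They debias functionals with controlled derivatives, and reach $p\log^2n=o(n)$ for precision matrices and linear regression.

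Several ideas below are borrowed. The basic update uses the conditional distribution behind the conditional score of Stefanski and Carroll (1987). Data-driven Markov chains with known invariant laws are used as rating systems [Brinkhuis and Maris (2010), Bolsinova et al. (2022)], and Brennan, Bresler and Huleihel (2018) convert binary observations into nearly normal ones. Our analysis follows the entropy of nested blocks, as in Fritz (1990), and separates two scales, as in Grunewald et al. (2009). The lower bound uses moment matching [Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2016)]. Harmonic numbers are used to estimate logarithms, as in Grassberger (1988).

## 2. Statistical formulation

Suppose we have independent random samples of sizes $n_1$ and $n_2$ from distributions $G_1$ (case) and $G_2$ (control) on $\mathbb R^p$, where $G_2$ is unknown and

$$\frac{dG_1}{dG_2}(\mathbf x)=\exp(\alpha+\boldsymbol\beta\cdot\mathbf x).\tag{1}$$

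Put $n=n_1+n_2$, $\zeta_l=n_l/n$, $\bar G=\zeta_1G_1+\zeta_2G_2$ and $d=p+1$. With $\sigma(u)=1/(1+e^{-u})$, let

$$\mathbf v=(1,\mathbf x),\qquad \boldsymbol\theta=(\alpha+\log(n_1/n_2),\boldsymbol\beta),\qquad \pi(\mathbf x)=\sigma(\boldsymbol\theta\cdot\mathbf v).$$

We assume that, for a known constant $B\ge1$,

$$|\mathbf v|^2\le Bd\ \text{ and }\ |\boldsymbol\theta\cdot\mathbf v|\le B\ \text{ a.s.},\qquad B^{-1}I\preceq\int\mathbf v\mathbf v^\top d\bar G\preceq BI.\tag{C}$$

This keeps $\zeta_1$ and $\zeta_2$ away from zero.

Write $Gf=\int f\,dG$, and let $\tilde G_l$ be the empirical distribution of sample $l$. The empirical likelihood estimator $\hat G_1$ gives mass $\hat\pi(\mathbf x)/n_1$ to each point of the combined data, where $\hat\pi$ is the logistic maximum likelihood fit. Likewise $\hat G_2$ gives mass $(1-\hat\pi(\mathbf x))/n_2$.

Let $f_\perp$ be the residual from the projection of $f$ on the coordinates of $\mathbf v$ in $L^2(\pi(1-\pi)\,d\bar G)$. For fixed $p$, the asymptotic variance of $\sqrt n\,\hat G_lf$, which is also the efficiency bound, is

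$$V_l(f)=\frac{\operatorname{Var}_lf}{\zeta_l}-\frac1{\zeta_l^2}\int\pi(1-\pi)f_\perp^2\,d\bar G.\tag{2}$$

The first term is $n\operatorname{Var}(\tilde G_lf)$, and the second is the gain from combining.

Now let $p$ depend on $n$. We say that estimators $T_l(f)$ *attain the full gain* if, for every fixed $r$,

$$\bigl|\,nE\{T_l(f)-G_lf\}^2-V_l(f)\bigr|\le o(1)\operatorname{Var}_lf+o(n^{-r})\|f\|_\infty^2,\tag{3}$$

uniformly over bounded measurable $f$ and over the distributions considered. This covers joint probabilities, and also kernel averages with shrinking bandwidths.

**Remark 1.** Let $N=\lfloor n-n^{2/3}\rfloor$. Draw independent Bernoulli$(\zeta_1)$ labels $D_1,\dots,D_N$. Let $\mathbf x_t$ be the next unused case if $D_t=1$, and the next unused control otherwise. A sample runs out with probability at most $2\exp(-cn^{1/3})$, and we then fall back on $\tilde G_l$. This event is negligible in (3). We may therefore work with i.i.d. pairs such that $\mathbf x_t\sim\bar G$ and $P(D_t=1\mid\mathbf x_t)=\pi(\mathbf x_t)$.

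## 3. Combined estimators in growing dimension

Suppose that $\mathbf b\sim N(\boldsymbol\theta,\tau I)$ is independent of a pair $(\mathbf x,D)$. Define

$$\pi^*=\sigma\{\mathbf b\cdot\mathbf v+\tau(D-\tfrac12)|\mathbf v|^2\},\qquad D^*\sim\text{Bernoulli}(\pi^*),\qquad \mathbf b^*=\mathbf b+\tau(D-D^*)\mathbf v.\tag{4}$$

This redraws $D$ given the sufficient statistic $\mathbf b+\tau D\mathbf v$; see Section A.1. Given $\mathbf x$, therefore, $(\mathbf b^*,D^*)$ has the same law as $(\mathbf b,D)$. In particular $\pi^*$ is unbiased for $\pi(\mathbf x)$, and the update can be repeated. The difficulty is to obtain the first normal vector.

### 3.1. A normally distributed estimator of the tilt

**Theorem 1.** *Suppose $N$ i.i.d. pairs as in Remark 1 satisfy (C), and let $k=N/d\ge3$. There is a randomized estimator $\check{\boldsymbol\theta}$, depending only on the pairs and on $B$, such that*

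$$\bigl\|\mathcal L(\check{\boldsymbol\theta})-N(\boldsymbol\theta,C_1N^{-1}I)\bigr\|_{\rm TV}\le CN^2\exp(-ck/\log k).$$

*The positive constants $c,C,C_1$ depend only on $B$.*

The estimator keeps a row of noisy copies of the parameter and passes each label along the row by (4). As in a counter-current heat exchanger, the initial error is pushed toward the far end, so one observation improves many copies. Two auxiliary moves, which consume no labels, remove lattice effects and large excursions. The estimate is the average of the first half of the row.

### 3.2. Asymptotic results for $\check G_l$

Put $\rho=n^{-1}p\log n\log\log n$ and $N_0=\lceil n\rho^{1/3}\rceil$. Apply Theorem 1 to $N_0$ of the pairs, and call the result $\mathbf b_0$. Starting from $\mathbf b_0$, run (4) with $\tau=C_1/N_0$ through the other $N_1=N-N_0$ pairs. Let $W_t=E(D_t^*\mid\text{pairs},\mathbf b_0)$, and define

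$$\check G_1f=\frac{\sum_tW_tf(\mathbf x_t)}{\sum_tW_t},\qquad \check G_2f=\frac{\sum_t(1-W_t)f(\mathbf x_t)}{\sum_t(1-W_t)}.$$

Like $\hat G_l$, these are probability distributions on the combined data. The weights do not depend on $f$.

**Theorem 2.** *Assume (1) and (C).*

*(a) If $p\log n\log\log n=o(n)$, then $\check G_1$ and $\check G_2$ attain the full gain.*

*(b) Suppose also that $\bar G$ is discrete, with every atom of mass at least $1/(Bd)$. Then there are estimators attaining the full gain whenever $p\log n=o(n)$.*

## 4. Application to a nested categorical covariate

Let $x_1\in\{-1,0,1\}$ be an exposure level, and divide the middle level into $p$ categories whose effects sum to zero. Formally, let $\mathbf e_1,\dots,\mathbf e_p\in\mathbb R^{p-1}$ be the vertices of a regular simplex, with

$$\sum_j\mathbf e_j=\mathbf 0,\qquad p^{-1}\sum_j\mathbf e_j\mathbf e_j^\top=I,\qquad|\mathbf e_j|^2=p-1.$$

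Let $G_2$ give mass $1/4$ to each *outer* cell $(\pm1,\mathbf 0)$ and mass $1/(2p)$ to each *middle* cell $(0,\mathbf e_j)$. Then $\int\mathbf v\mathbf v^\top dG_2=\operatorname{diag}(1,\frac12,\dots,\frac12)$. A function on these $p+2$ cells is affine in $\mathbf x$ exactly when its middle average equals its outer average.

We estimate $G_1(A)$, where $A=\{x_1=0\}$. Throughout this section $n_1/n\to\zeta\in(0,1)$.

### 4.1. Comparison of $\hat G_1$ and the traditional $\tilde G_1$

**Theorem 3.** *In this example let $G_1=G_2$, $p/\sqrt n\to\infty$ and $p\log n=o(n)$. Then*

$$\hat G_1(A)-G_1(A)=\frac p{4n_1}\{1-2\zeta+o_P(1)\}.$$

For $\zeta\ne1/2$, the usual combined estimator is thus worse in order than the sample proportion. In the same range Theorem 2(b) attains the full gain.

### 4.2. A lower bound for all estimators

Let $\mathcal F_n$ consist of the $G_1$ that satisfy (1) for this $G_2$, with $|dG_1/dG_2-1|\le2/3$ and $\|G_1-G_2\|_{\rm TV}\le n^{-1/5}$. For large $n$, condition (C) and the atom condition of Theorem 2(b) hold on $\mathcal F_n$, with $B$ depending only on $\zeta$.

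**Theorem 4.** *Uniformly on $\mathcal F_n$, $V_1(1_A)\to1/4$. Nevertheless, there is an absolute constant $C_0$ such that, if $p\ge C_0n/\log n$,*

$$\inf_T\sup_{G_1\in\mathcal F_n}E\{T-G_1(A)\}^2=\frac{1+o(1)}{4n_1}.$$

*The infimum is over all estimators, which may be randomized and may use knowledge of $G_2$. It is attained asymptotically by $\tilde G_1(A)$.*

Formula (2) promises risk $1/(4n)$, as if every control were a case. This is achieved for $p=o(n/\log n)$. For $p\ge C_0n/\log n$, the controls and the correctly specified model give no first-order reduction in minimax risk.

## 5. Summary

Under (C), the full gain is available when $p=o\{n/(\log n\log\log n)\}$, and it can vanish altogether when $p\ge C_0n/\log n$. For the discrete distributions of Theorem 2(b) the two orders match. We do not know whether the factor $\log\log n$ is needed in general.

We have not treated more than two samples or unbounded log density ratios. The estimator of Theorem 1 takes a number of steps polynomial in $N$, but it is meant to establish what is possible and is not proposed for routine computation.

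## Appendix

Below, $c$ and $C$ are positive constants depending only on $B$. They do not depend on the small constants $\varepsilon,c_1\in(0,1/2]$ until these are fixed in Section A.3.

### A.1. Construction of $\check{\boldsymbol\theta}$

Put

$$\delta=\varepsilon/\log k,\qquad\eta=\delta/(Bd),\qquad J=\lfloor c_1\eta N/10\rfloor,\qquad K=2J\le k.$$

If $J=0$, then $k/\log k$ is bounded and Theorem 1 is trivial. Assume $J\ge1$.

The *registers* $\mathbf b_1,\dots,\mathbf b_K$ start as independent $N(\mathbf 0,\eta I)$ vectors. A *carrier* is a variable $\xi\in[0,1]$ with a finite base measure $\nu$. Write $\nu_u$ for the probability measure proportional to $e^{u\xi}\nu(d\xi)$. Given $\mathbf v$, let $a^2=\eta|\mathbf v|^2\le\delta$ and $\vartheta=\boldsymbol\theta\cdot\mathbf v$.

An *exchange* between the carrier and a register $\mathbf b$ computes $\mathbf w=\mathbf b+\eta\xi\mathbf v$, draws $\xi^*$ from the law proportional to

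$$\exp(t\,\mathbf w\cdot\mathbf v-a^2t^2/2)\,\nu(dt),\tag{5}$$

and replaces $(\mathbf b,\xi)$ by $(\mathbf w-\eta\xi^*\mathbf v,\xi^*)$. We have

$$-\frac{|\mathbf w-\eta t\mathbf v-\boldsymbol\theta|^2}{2\eta}+\vartheta t=-\frac{|\mathbf w-\boldsymbol\theta|^2}{2\eta}+t\,\mathbf w\cdot\mathbf v-\frac{a^2t^2}2 .$$

Thus (5) is the law of $\xi$ given $\mathbf w$ under $N(\boldsymbol\theta,\eta I)\otimes\nu_\vartheta$, and an exchange preserves that product law. For $\nu=\delta_0+\delta_1$ it is the update (4).

A *guarded exchange* performs the exchange with probability

$$\chi=\exp\{-(|\mathbf w\cdot\mathbf v|-B-1)_+/\delta\},$$

and otherwise does nothing. It preserves the same law, because $\chi$ depends only on $\mathbf w$.

All $N$ pairs start in a *pool*. At each step, choose a pair uniformly from the pool and use its $\mathbf v$. Choose one of the following moves with probability proportional to its weight.

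1. *Label move*, weight $1$. Take $\nu=\delta_0+\delta_1$ and $\xi=D$. Exchange with registers $1,\dots,K$ in order. Remove the pair from the pool.
2. *Smoothing move*, weight $\varepsilon$. Take $\nu$ to be Lebesgue measure and draw $\xi\sim\nu_0$. Exchange with registers $K,\dots,1$.
3. *Tail move of type $i$*, for each integer $|i|\le N$, weight $\varepsilon(1+|i|)^6$. Take $\nu=\delta_0+e^{-i}\delta_1$ and draw $\xi\sim\nu_0$. Make guarded exchanges with $K,\dots,1$, and then ordinary exchanges with $1,\dots,K$.

The carrier is discarded after each move. Let $\Lambda$ be the total weight, and make $\lfloor N\Lambda/4\rfloor$ steps, stopping if the pool empties. The *schedule* of chosen indices and moves is independent of the data.

Finally put $C_1=20/c_1$. Let $\check{\boldsymbol\theta}$ be $J^{-1}\sum_{j\le J}\mathbf b_j$ plus independent centered normal noise with covariance $(C_1/N-\eta/J)I$.

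### A.2. Entropy bounds for one step

Condition on all covariates and on the schedule so far. Labels still in the pool are then independent of the registers.

Let $Z_j=(\mathbf b_j-\boldsymbol\theta)/\sqrt\eta$. Under the *reference law*, the $Z_j$ are independent standard normal vectors and $\xi\sim\nu_\vartheta$ is independent of them. Let $H(X)$ be the Kullback–Leibler divergence of the law of $X$ from its reference law, and let $H(X\mid Y)=H(X,Y)-H(Y)$. Unless stated otherwise, densities and $L^2$ norms are taken with respect to the reference law. We use four standard facts.

**(E1)** A kernel preserving the reference law does not increase $H$. If $Y^*$ is a randomized function of $Y$, then

$$H(X\mid Y)-H(X\mid Y^*)=E\,{\rm KL}\{\mathcal L(X\mid Y)\,\|\,\mathcal L(X\mid Y^*)\}.$$

Replacing a density $F$ by a conditional expectation $F^*$ lowers $H$ by ${\rm KL}(F\|F^*)\ge\|\sqrt F-\sqrt{F^*}\|_2^2$. An exchange is such a replacement. By convexity for each fixed $\mathbf w$, a guarded exchange also lowers $H$ by at least the squared distance between the old and new root densities.

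**(E2)** Suppose $X$ includes a variable $z$ with standard normal reference law, and $|g(X)|\le M(1+|z|)$. Then $|Eg-E_{\rm ref}\,g|^2\le CM^2H(X)$ and $Ez^2\le C(1+H(X))$. Both follow from the variational formula for $H$.

**(E3)** For a finite measure $\lambda$, let $\operatorname{Ent}_\lambda F=\inf_{t>0}\int\{F\log(F/t)-F+t\}\,d\lambda$. The integrand is nonnegative. For the standard normal density $\phi$, $\operatorname{Ent}_\phi f^2\le2\int f'^2\phi$ [Gross (1975)].

**(E4)** If orthogonal projections $Q_i$ and weights $t_i\ge0$ satisfy $\sum t_iQ_i\preceq I$, then $\sum t_iH(Q_iZ)\le H(Z)$ for the standard normal reference law. This is the Gaussian Brascamp–Lieb inequality [Carlen, Lieb and Loss (2004), Barthe et al. (2011)].

Fix $\mathbf v$. Let $z_j=Z_j\cdot\mathbf v/|\mathbf v|$, and let $Y_j$ consist of $Z_{<j}$ and the part of $Z_j$ orthogonal to $\mathbf v$. Let $\omega_j$ be the fractional part of $z_j/a$. An exchange at register $j$ changes only $(z_j,\xi)$. It conserves $s=z_j+a\xi$, and $\mathbf w\cdot\mathbf v=\vartheta+as$.

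For the law before the move, put

$$H_j=H(Z_{\le j}),\qquad m_j=H(z_j\mid Z_{<j}),\qquad\bar m_j=H(z_j\mid Y_j),\qquad P_j=H(\omega_j\mid Y_j).$$

Let $H_j^*$ be the value of $H_j$ after the move. Let $U_j=H(\xi\mid Z_{\le j})$ at the moment the carrier first reaches register $j$ in a smoothing or tail move. At that moment registers $1,\dots,j$ are untouched.

**Lemma 1.** *Let $\Gamma_j=a^2\sum_{l>j}4^{j-l}m_l+4^{j-K}$. For small $\varepsilon$, we have $U_j\le C\Gamma_j$ in a smoothing move, and $U_j\le Ce^{-|i|}\Gamma_j$ in a tail move of type $i$.*

*Proof.* For a smoothing move, let $q(t\mid s)$ and $\nu_\vartheta(t)$ be the Lebesgue densities of (5) and of $\nu_\vartheta$. Then $c\le\nu_\vartheta(t)\le C$, and

$$|q(t\mid s)-\nu_\vartheta(t)|\le Ca(1+|z_j|).\tag{6}$$

For $a|s|\le1$ this follows by comparing exponents. Otherwise use $q\le C(1+|\vartheta+as|)$.

Bound divergence by $\chi^2$ divergence, and apply (E2) for each $t$, conditionally on $Z_{<j}$. This gives

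$$U_{j-1}\le Ca^2H(z_j,\xi\mid Z_{<j})\le Ca^2(m_j+U_j).$$

Since $U_K\le C$, and $Ca^2\le1/4$ for small $\varepsilon$, the first claim follows.

For a tail move, call state $1$ *rare* if $i\ge0$, and call state $0$ rare otherwise. Its $\nu_\vartheta$-probability $\kappa$ satisfies $\kappa\asymp e^{-|i|}$ and $1-\kappa\ge c$. Let $\lambda_+(z_j)$ and $\lambda_-(z_j)$ be the probabilities that the guarded exchange moves the carrier into and out of the rare state. We claim that

$$\lambda_+\le C\kappa\lambda_-+C\kappa/K.\tag{7}$$

The two carrier states give values of $\mathbf w\cdot\mathbf v$ that differ by $a^2\le\delta$, so their values of $\chi$ differ by a factor at most $e$. Let $y=|\mathbf w\cdot\mathbf v|-B-1$ for the state that is not rare. If $y\le1$, then $\lambda_+\le C\kappa\chi$ and $\lambda_-\ge c\chi$. If $y>1$, then $\lambda_+\le C\kappa e^{y-y/\delta}\le C\kappa/k$. This proves (7).

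Given all the initial registers, (7) shows that one guarded exchange turns a rare-state probability $P$ into at most $\max(P,C\kappa)+C\kappa/K$. Hence

$$r_j:=\kappa^{-1}P(\xi\text{ is rare on first reaching }j\mid Z_{\le j})\le C.$$

With $g=\lambda_+(1-\kappa)/\kappa-\lambda_-$, we have the identity

$$r_{j-1}-1=E\{(r_j-1)(1-\lambda_+-\lambda_-)+g\mid Z_{<j}\}.$$

Invariance of the reference law gives $E_{\rm ref}\,g=0$. Moreover,

$$|g|+|1-\lambda_+-\lambda_-|\le Ca(1+|z_j|).$$

Indeed, the left side is always bounded. When $a|z_j|\le1/2$, we have $\chi=1$, and both $\lambda_+/\kappa$ and $\lambda_-/(1-\kappa)$ equal $1+O(a(1+|z_j|))$.

Apply Cauchy–Schwarz and (E2) conditionally on $Z_{<j}$, and use $r_j\le C$. We obtain

$$E(r_{j-1}-1)^2\le Ca^2\{E(r_j-1)^2+m_j\}.$$

Thus $E(r_j-1)^2\le C\Gamma_j$. Finally, the $\chi^2$ bound gives $U_j\le\kappa(1-\kappa)^{-1}E(r_j-1)^2$. ∎

For a function $f$ on $\mathbb R$, let $\mathcal E_i(f)=E_{\rm ref}\operatorname{Var}_{\rm ref}\{f(z)\mid s\}$, with a carrier of type $i$. Explicitly,

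$$\mathcal E_i(f)=\int\frac{\nu_\vartheta\{1\}\phi(z)\;\nu_\vartheta\{0\}\phi(z+a)}{\nu_\vartheta\{1\}\phi(z)+\nu_\vartheta\{0\}\phi(z+a)}\,\{f(z+a)-f(z)\}^2\,dz.\tag{8}$$

The functional $\mathcal E_i^{1/2}$ is a seminorm bounded by the $L^2$ norm, and $F\mapsto\mathcal E_i(\sqrt F)$ is convex. Let $E_{ij}$ be the expectation of $\mathcal E_i(\sqrt F)$ when $F$ is the conditional density of $z_j$ given $Y_j$.

**Lemma 2.** *A label move gives $H_j^*\le H_j-E_{0j}/7$. A tail move of type $i$ gives $H_j^*\le H_j+U_j-E_{ij}/7$.*

*Proof.* Consider $(Z_{\le j},\xi)$ at five stages of a tail move:

- stage 0, when the carrier first reaches register $j$;
- stage 1, after the guarded exchange there;
- stage 2, when the carrier returns;
- stage 3, after the ordinary exchange there;
- stage 4, after replacing the carrier by an independent draw from $\nu_\vartheta$.

For a label move, stages 0 and 1 are both the start, $i=0$, and $U_j$ is replaced by $0$.

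Let $f_r$ be the joint root density at stage $r$, and let $\Delta_r\ge0$ be the fall in $H$ from stage $r-1$ to stage $r$. Then $\sum_r\Delta_r=H_j+U_j-H_j^*$. Define $\mathcal D_r$ like $E_{ij}$, but at stage $r$ and conditioning on $(Y_j,\xi)$. Convexity gives $E_{ij}\le\mathcal D_0$.

We have $\sqrt{\mathcal D_{r-1}}\le\sqrt{\mathcal D_r}+\sqrt{\Delta_r}$ for each $r$. For $r=1,3,4$ this follows from $\|f_{r-1}-f_r\|_2^2\le\Delta_r$.

For $r=2$, the variable $z_j$ is unchanged, while $(Y_j,\xi)$ passes through a reference-preserving kernel that does not involve $z_j$. So $H(Y_j,\xi)$ does not increase, and $H(z_j\mid Y_j,\xi)$ falls by at most $\Delta_2$. By (E1), the two conditional root densities of $z_j$ have mean squared distance at most $\Delta_2$, as required.

Finally, $f_4$ is a function of $(Y_j,z_j)$ and $f_3$ is a function of $(Y_j,s)$. Hence $\mathcal D_4\le\|f_4-f_3\|_2^2\le\Delta_4$. Cauchy–Schwarz now gives $\mathcal D_0\le7\sum_r\Delta_r$. ∎

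**Lemma 3.** *A smoothing move gives $H_j^*\le H_j+CU_j+Ca^2\bar m_j-cP_j$.*

*Proof.* Condition on $Y_j$ and drop the index $j$. Let $\mu$ and $\mu^*$ be the laws of $(z,\xi)$ before and after the exchange. Let $g,g^*,g_0$ be the Lebesgue densities of $\omega$ under $\mu$, $\mu^*$ and the reference law. A Riemann sum bound gives $g_0\ge c$. Put

$$\Delta^2={\rm KL}(\mu\|\mu^*)+H(\xi\mid z)+a^2H(z).$$

Given $(z,\xi)$, the new fractional part has density $q((\omega+\xi-t)\bmod1\mid s)$ at $t$. By (6) and (E2), uniformly in $t$,

$$g^*(t)-g_0(t)=\int\nu_\vartheta((\omega+\xi-t)\bmod1)\,d(\mu-\mu_{\rm ref})+O(\Delta).\tag{9}$$

The integral applies a Markov kernel, with density between $c$ and $C$, to a signed measure of mass zero in $(\omega,\xi)$. By Pinsker's inequality that measure has $L^1$ norm at most $\|g-g_0\|_1+C\Delta$. Therefore

$$\|g^*-g_0\|_1\le(1-c)\|g-g_0\|_1+C\Delta.$$

Also $\|g-g^*\|_1\le C\Delta$. It follows that $\|g-g_0\|_1\le C\Delta$, and then (9) gives $\|g^*-g_0\|_\infty\le C\Delta$. Using $\log x\le x-1$,

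$$H(\omega)\le{\rm KL}(g\|g^*)+\int(g-g_0)(g^*-g_0)/g_0\le C\Delta^2.$$

Average over $Y_j$. The lemma follows because $H_j^*\le H_j+U_j-E\,{\rm KL}(\mu\|\mu^*)$. ∎

**Lemma 4.** *Let $0<a\le1$. If $z$ has density $f^2$, and $\omega$ is the fractional part of $z/a$, then*

$$a^2\{H(z)-H(\omega)\}\le C\int(1+a|z|)^3\min\{\phi(z),\phi(z+a)\}\{f(z+a)-f(z)\}^2dz.$$

*Proof.* Let $\lambda_\omega$ put mass $a\phi(z)$ at each $z\in a(\omega+\mathbb Z)$. Then $H(z)-H(\omega)=\int_0^1\operatorname{Ent}_{\lambda_\omega}f^2\,d\omega$.

Fix $\omega$. In each lattice interval let $z^*$ be the endpoint farther from zero, and put

$$u=a|z^*|,\qquad\ell=\log(1+u/4)/|z^*|.$$

Thus $a/(4+u)\le\ell\le a/4$. Interpolate the lattice values of $f$ by a continuous function $\tilde f$. Make it linear at distances between $\ell$ and $2\ell$ from $z^*$, and constant on the two remaining pieces of the interval.

The constant piece next to $z^*$ has normal measure at least

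$$e^{-\ell^2/2}\phi(z^*)(e^{\ell|z^*|}-1)/|z^*|\ge a\phi(z^*)/5.$$

The one lattice point that is never a $z^*$ has a constant piece of length at least $a/2$ inside $[-1,1]$. Hence $\operatorname{Ent}_{\lambda_\omega}f^2\le C\operatorname{Ent}_\phi\tilde f^2$.

Each interval contributes to $\int\tilde f'^2\phi$ at most the squared increment of $f$ times

$$\ell^{-1}e^{2\ell|z^*|}\phi(z^*)\le Ca^{-1}(1+u)^3\phi(z^*).$$

Apply (E3) and integrate over $\omega$. ∎

### A.3. Proof of Theorem 1

The fraction in (8) is at least $c\min\{\phi(z),\phi(z+a)\}$ if $i=0$ or $|i-az|\le1$. Also $1+\varepsilon(1+|i|)^6\ge2\sqrt\varepsilon(1+|i|)^3$. Lemma 4, applied given $Y_j$, therefore yields

$$E_{0j}+\varepsilon\sum_{|i|\le N}(1+|i|)^6E_{ij}\ge c\sqrt\varepsilon\,a^2(\bar m_j-P_j)-R,\qquad R=Ce^{-N^2/5}\|F\|_2.$$

Here $F$ is the joint density of all the registers. The term $R$ covers the region $|az|>N$, whose contribution is at most $CE\{(1+|z_j|)^3;|z_j|>N-1\}$, by Cauchy–Schwarz.

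Add Lemmas 2 and 3 with the weights of the moves, and use Lemma 1. Since $a^2\le\varepsilon$, the terms in $P_j$ have a favorable sign for small $\varepsilon$. Averaging over the move gives

$$\Lambda\,E(H_j^*-H_j)\le-(c\sqrt\varepsilon-C\varepsilon)a^2\bar m_j+C\varepsilon\Gamma_j+R.\tag{10}$$

*Averaging over the pool.* Call a pool *good* if it has at least $N/2$ members and its average of $\mathbf v\mathbf v^\top$ lies between $I/(2B)$ and $2BI$. The number of label moves is dominated by a binomial variable with mean at most $N/4$. Given the schedule, each pool is an i.i.d. sample. By the matrix Chernoff bound [Tropp (2012)], such a sample of size at least $N/2$ violates the matrix condition with probability at most $2de^{-ck}$. So the event $\Omega$ that all pools are good has $P(\Omega^c)\le CNde^{-ck}$.

Let $h_j=H(Z_j\mid Z_{<j})$. Apply (E4), given $Z_{<j}$, to the projections on the vectors $\mathbf v$ of a good pool. This gives

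$$\operatorname{ave}(a^2m_j)\le2B\eta h_j.$$

The complementary projections $Q_{\mathbf v}$ satisfy $\operatorname{ave}(a^2Q_{\mathbf v})\preceq\{\operatorname{ave}a^2-\eta/(2B)\}I$, and $\bar m_j=h_j-H(Q_{\mathbf v}Z_j\mid Z_{<j})$. So (E4) also gives

$$\operatorname{ave}(a^2\bar m_j)\ge\eta h_j/(2B).$$

Put $\mathcal H=\sum_{j\le K}2^{-j}H_j$. Then

$$\mathcal H\le2\sum_j2^{-j}h_j,\qquad\sum_j2^{-j}\Gamma_j\le a^2\sum_j2^{-j}m_j+2^{1-K}.$$

Now fix $\varepsilon$ so small that the $\sqrt\varepsilon$ term in (10) dominates the terms of order $\varepsilon$. For a constant $c_1$ depending only on $B$, a step from a good pool satisfies

$$E\mathcal H^*\le(1-c_1\eta/\Lambda)\mathcal H+(C2^{-K}+R)/\Lambda.\tag{11}$$

This is the $c_1$ used to define $J$. There is no circularity, since the lemmas used only $K\le k$.

*The remainder.* By (C), $|\boldsymbol\theta|^2\le B^3$. So initially $\|F\|_2^2=\exp(K|\boldsymbol\theta|^2/\eta)\le e^{CN}$. Exchanges and discards do not increase this norm. Adjoining a carrier multiplies its square by $1$ in a label move, by at most $C$ in a smoothing move, and by at most $1+Ce^{-|i|}$ in a tail move.

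The expected factor per step is thus at most $1+C/\Lambda$, and $E\|F\|_2^2\le e^{CN}$ throughout. In particular all entropies are finite, and $ER\le C2^{-K}$.

*Conclusion.* Initially $\mathcal H\le|\boldsymbol\theta|^2/\eta\le CN$, and there are at least $N\Lambda/5$ steps. Iterate (11) on the decreasing events that all pools so far are good. This gives

$$E(\mathcal H1_\Omega)\le CN(e^{-c_1\eta N/5}+2^{-K})\le CN4^{-J}.$$

Hence $E(H_J1_\Omega)\le CN2^{-J}$. By Pinsker's inequality, the unconditional law of $(\mathbf b_1,\dots,\mathbf b_J)$ is within $P(\Omega^c)+C(N2^{-J})^{1/2}$ of $N(\boldsymbol\theta,\eta I)^{\otimes J}$ in total variation. Under the latter law, $\check{\boldsymbol\theta}\sim N(\boldsymbol\theta,C_1N^{-1}I)$. Since $J\ge ck/\log k$, the theorem follows. ∎

### A.4. Proof of Theorem 2

By symmetry take $l=1$. Write $\bar f=f-G_1f=\boldsymbol\gamma\cdot\mathbf v+f_\perp$ and $s_f^2=\operatorname{Var}_1f$. By (C), $|\boldsymbol\gamma|^2+\int f_\perp^2\,d\bar G\le Cs_f^2$. The variable

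$$\varphi=D\bar f-(D-\pi)f_\perp=D\,\boldsymbol\gamma\cdot\mathbf v+\pi f_\perp$$

has mean zero and variance $\zeta_1^2V_1(f)$.

**(a)** Here $k=N_0/d\ge\frac12\rho^{-2/3}\log n\log\log n$, so $k/\log k\gg\log n$. The error in Theorem 1 is then $o(n^{-r})$ for every $r$. We may therefore assume that $\mathbf b_0\sim N(\boldsymbol\theta,\tau I)$ exactly. Every iterate $\mathbf b_t$ of (4) then has this law.

Summing the updates gives

$$\sum_tW_t\bar f(\mathbf x_t)=\sum_t\varphi_t+E(R_1+R_2\mid\text{pairs},\mathbf b_0),$$

where

$$R_1=-\tau^{-1}\boldsymbol\gamma\cdot(\mathbf b_{N_1}-\mathbf b_0),\qquad R_2=\sum_t(\pi_t^*-\pi_t)f_\perp(\mathbf x_t).$$

First, $ER_1^2\le4|\boldsymbol\gamma|^2/\tau\le CN_0s_f^2$. Next, $\sigma$ is Lipschitz and $\tau d\to0$, so

$$E\{(\pi^*-\pi)^2f_\perp^2\}\le C\tau d\,s_f^2.\tag{12}$$

Let $\mu(\mathbf b)=E\{(\pi^*-\pi)f_\perp\mid\mathbf b\}$. Unbiasedness of $\pi^*$ gives $E\mu(\mathbf b_t)=0$. Orthogonality of $f_\perp$ gives

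$$\nabla\mu(\mathbf b)=E[\{\pi^*(1-\pi^*)-\pi(1-\pi)\}f_\perp\mathbf v\mid\mathbf b].$$

Thus $|\nabla\mu|^2\le BE\{(\pi^*-\pi)^2f_\perp^2\mid\mathbf b\}$. By the Gaussian Poincaré inequality and (12),

$$E\mu(\mathbf b_t)^2\le\tau E|\nabla\mu|^2\le C\tau^2d\,s_f^2.$$

Since $R_2-\sum_t\mu(\mathbf b_{t-1})$ is a sum of martingale differences, $ER_2^2\le C(n\tau d+n^2\tau^2d)s_f^2$. Altogether $E(R_1+R_2)^2\le C\rho^{1/3}ns_f^2$.

It remains to control the denominator. The difference $\sum_t(D_t-W_t)$ is a conditional expectation of the first coordinate of $(\mathbf b_{N_1}-\mathbf b_0)/\tau$. By Jensen's inequality it is sub-Gaussian with scale $O(\sqrt n)$. Hence $\sum_tW_t=N_1\zeta_1\{1+O(n^{-1/4})\}$ outside an event of probability $O(e^{-c\sqrt n})$. As $N_1/n\to1$, (3) follows.

**(b)** Redefine $\rho=n^{-1}p\log n$, with $N_0$ and $N_1$ as before. In Remark 1 draw a pilot sample and a main sample whose sizes are independent Poisson variables with means $N_0$ and $N_1$.

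Let $w_{\mathbf x}=\bar G\{\mathbf x\}\pi(\mathbf x)(1-\pi(\mathbf x))$, and let $\hat w_{\mathbf x}$ be its estimate from the pilot cell frequencies. Let $\hat f_\perp$ be the least squares residual of $f$ on $\mathbf v$ with weights $\hat w$. Chernoff's bound gives $\max|\hat w/w-1|\le\rho^{1/6}$, except with probability $o(n^{-r})$. On this event,

$$\sum_{\mathbf x}w_{\mathbf x}\{(\hat w_{\mathbf x}/w_{\mathbf x})\hat f_\perp(\mathbf x)-f_\perp(\mathbf x)\}^2=o(s_f^2).\tag{13}$$

Let $M_{1\mathbf x}$ and $M_{2\mathbf x}$ be the case and control counts in the main sample. They are independent Poisson variables with means at least $cn/p$. With $h(M)=\sum_{i=1}^M1/i$, define

$$T_1(f)=\tilde G_1f-\zeta_1^{-1}\sum_{\mathbf x}\hat w_{\mathbf x}\hat f_\perp(\mathbf x)\{h(M_{1\mathbf x})-h(M_{2\mathbf x})\}.$$

This is bounded by $C\|f\|_\infty\log n$, so exceptional events are negligible.

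For $M$ Poisson with mean $\lambda\ge1$, we have $Eh(M)=\log\lambda+\gamma_E+\int_\lambda^\infty t^{-1}e^{-t}dt$, where $\gamma_E$ is Euler's constant. The Poisson Poincaré inequality gives

$$\operatorname{Var}\{h(M)-M/\lambda\}\le\lambda E\{(M+1)^{-1}-\lambda^{-1}\}^2\le C\lambda^{-2}.$$

Consequently,

$$h(M_{1\mathbf x})-h(M_{2\mathbf x})=\boldsymbol\theta\cdot\mathbf v+\frac1{N_1w_{\mathbf x}}\sum_{t:\mathbf x_t=\mathbf x}(D_t-\pi_t)+R_{\mathbf x}.$$

The $R_{\mathbf x}$ are independent, with means $O(e^{-cn/p})$ and variances $O((nw_{\mathbf x})^{-2})$.

In $T_1(f)$ the term $\boldsymbol\theta\cdot\mathbf v$ cancels exactly, by the normal equations. The remainders contribute $o(s_f/\sqrt n)$ in $L^2$. Also $\tilde G_1\bar f$ differs from $(N_1\zeta_1)^{-1}\sum_tD_t\bar f(\mathbf x_t)$ by $o(s_f/\sqrt n)$ in $L^2$, since the main sample omits $o(n)$ cases on average. By (13),

$$T_1(f)-G_1f=(N_1\zeta_1)^{-1}\sum_t\varphi_t+o(s_f/\sqrt n)$$

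in $L^2$, apart from the exceptional events. This proves (3). ∎

### A.5. Proof of Theorem 3

Let $M_{lj}$ and $M_{l\pm}$ be the middle and outer counts in sample $l$. The score equations say that the observed minus fitted case counts are orthogonal to all affine functions. So these differences equal some $\lambda$ in each middle cell and $-p\lambda/2$ in each outer cell. The fitted log odds are affine exactly when

$$\Psi(\lambda):=\frac1p\sum_j\log\frac{M_{1j}-\lambda}{M_{2j}+\lambda}-\frac12\sum_\pm\log\frac{M_{1\pm}+p\lambda/2}{M_{2\pm}-p\lambda/2}=0.$$

Put $\epsilon_{lj}=2pM_{lj}/n_l-1$. Since $n/p\gg\log n$, these are uniformly $o_P(1)$. Their average over $j$ is $O_P(n^{-1/2})$. Their average square is $(2p/n_l)(1+o_P(1))$, by Chebyshev's inequality for Pearson's statistic. Expanding the logarithms and using $p\gg\sqrt n$,

$$\Psi(0)=p(n_2^{-1}-n_1^{-1})+o_P(p/n).$$

Uniformly for $|\lambda|\le1$,

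$$\Psi'(\lambda)=-4p(n_1^{-1}+n_2^{-1})(1+o_P(1)).$$

The root is therefore $\lambda=(2\zeta-1)/4+o_P(1)$. Finally, $\hat G_1(A)=\tilde G_1(A)-p\lambda/n_1$ and $\tilde G_1(A)=\frac12+O_P(n^{-1/2})$. ∎

### A.6. Proof of Theorem 4

*The efficiency bound.* Uniformly on $\mathcal F_n$, we have $\pi(1-\pi)\,d\bar G=\zeta_1\zeta_2(1+\epsilon)\,dG_2$, where $1+\epsilon\ge c$ and $\epsilon\to0$ in $L^2(G_2)$. The function $1_A-\frac12$ has absolute value $\frac12$ and is $G_2$-orthogonal to all affine functions. So the integral in (2) is $\zeta_1\zeta_2/4+o(1)$, and $V_1(1_A)\to1/4$.

The sample proportion has risk at most $1/(4n_1)$. It remains to prove the lower bound.

*A subfamily.* Let $J=\lceil pn^{-1/4}\rceil$, and choose $J$ disjoint pairs of middle cells. For $t_1,\dots,t_J\in[-\frac12,\frac12]$, define $\psi$ by

$$\log\frac\psi{1-\psi}=-\frac1p\sum_{j\le J}\log(1-t_j^2).\tag{14}$$

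Let $G_1$ give masses $\psi(1\pm t_j)/p$ to the cells of pair $j$, mass $\psi/p$ to each other middle cell, and mass $(1-\psi)/2$ to each outer cell.

Equation (14) says that $\log(dG_1/dG_2)$ has equal middle and outer averages, so (1) holds. Also $G_1(A)=\psi=\frac12+O(n^{-1/4})$, and $G_1\in\mathcal F_n$ for large $n$.

*Priors.* Let $L=\lfloor(\log n)/30\rfloor$ and $S\sim{\rm Bin}(L,\frac12)$. Let $\mu_1$ and $\mu_0$ be the laws of $\pm\sqrt{S/(4L)}$, with a fair sign, given that $L-S$ is even and odd respectively. For any function $g$, the integral $\int g(t^2)\,d(\mu_1-\mu_0)$ is $2^{1-L}$ times the $L$th difference of $g$ at zero with step $1/(4L)$.

So $\mu_0$ and $\mu_1$ have equal moments of all orders below $2L$. The $L$th derivative of $-\log(1-x)$ is at least $(L-1)!$ on $[0,\frac14]$. Hence, for large $n$,

$$-\int\log(1-t^2)\,d(\mu_1-\mu_0)\ge2^{1-L}(4L)^{-L}(L-1)!\ge L^{-1}(8e)^{-L}\ge n^{-1/8}.$$

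For $u\in[0,1]$, draw the $t_j$ independently from $(1-u)\mu_0+u\mu_1$. Let $\psi_u$ be the number whose logit is the mean of (14). As $u$ varies, $\psi_u$ covers an interval of length at least $cn^{-3/8}$, which shrinks to $1/2$. The variance of (14) is at most $J/p^2=o(1/n)$. Thus, uniformly in $u$,

$$\sqrt n\,E|\psi-\psi_u|\to0.\tag{15}$$

*Reduction to a binomial experiment.* The case sample can be generated from $M\sim{\rm Bin}(n_1,\psi)$ and an independent sample $y_1,\dots,y_{n_1}$ from $G_1(\cdot\mid A)$. Reveal all of these. The control sample has a fixed law and serves only as randomization.

The probability of a given sequence $y$ under prior $u$ is

$$p^{-n_1}\prod_jE\{(1+t_j)^{a_j}(1-t_j)^{b_j}\},$$

where $a_j,b_j$ are its counts in pair $j$. This does not depend on $u$ if all $a_j+b_j<2L$. Each $a_j+b_j$ is ${\rm Bin}(n_1,2/p)$. So the remaining sequences have total probability at most

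$$J\frac{(2n/p)^{2L}}{(2L)!}\le\frac{en}L\Bigl(\frac{en}{pL}\Bigr)^{2L-1}.$$

This tends to zero if $p\ge C_0n/\log n$ and $C_0$ is large enough.

By (15), replacing $\psi$ by $\psi_u$ in the law of $M$ costs $o(1)$ in total variation. Uniformly in $u$, the data are therefore within $o(1)$ of a ${\rm Bin}(n_1,\psi_u)$ observation together with independent noise whose law does not depend on $u$.

Fix $R>0$ and use the bounded loss $\min\{n_1(T-\psi)^2,R\}$. By (15) we may also replace $\psi$ by $\psi_u$ in the loss. The range of $\psi_u$ is much longer than $n^{-1/2}$, and the local binomial experiments about its midpoint converge to a normal shift with variance $1/4$. The local asymptotic minimax theorem [van der Vaart (1998), Chapter 8] gives

$$\liminf_n\ n_1\inf_T\sup_{\mathcal F_n}E\{T-G_1(A)\}^2\ge E\min(Z^2/4,R),\qquad Z\sim N(0,1).$$

Let $R\to\infty$. ∎
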